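# Limiting Normal Cones to Finite Unions of Polyhedra and the Polynomial Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the complexity of computing limiting normal cones exactly from rational polyhedral data. For every fixed $k\ge1$, membership in the $k$ times iterated graph of the limiting normal cone mapping is $\Sigma_k^p$-complete for sets given as lists of polyhedra. The corresponding problem is $\Sigma_{k+1}^p$-complete for the functions $\|Gx\|_1-\|Hx\|_1$, for the trajectories of one fixed discrete-time inclusion with planar state and scalar control, and for the terminal cost of a controlled discrete sweeping process over one fixed polytope. In particular, membership in the limiting subdifferential of these functions is $\Sigma_2^p$-complete, so no exact multiplier formula for it can be constructed in polynomial time unless the polynomial hierarchy collapses. We also prove a dichotomy for disjunctive constraints and show that deciding the Aubin property of a parameterized linear complementarity problem is $\Pi_2^p$-complete. For trajectory sets the threshold is sharp: a scalar state admits an exact adjoint system, while a planar state makes limiting normals $\Sigma_2^p$-complete even without controls.

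**Keywords** Union of polyhedra · Limiting normal cone · Second-order subdifferential · Aubin property · Time dependent problems · Polynomial hierarchy

**Mathematics Subject Classification** 49J53 · 90C31 · 90C33 · 90C60 · 68Q17

## 1 Introduction

Optimality conditions and stability criteria for nonconvex problems are commonly expressed through the limiting normal cone. Its calculus produces multiplier systems of roughly the same size as the data, but in general these give only upper estimates [2, 14]. One would like to have exact formulas of comparable size. The natural test case is a finite union of polyhedra, where the question is purely combinatorial.

Several exact formulas are known in this case. Dontchev and Rockafellar [5] treated the graph of the normal cone mapping of a convex polyhedron, Henrion and Outrata [9] a general union, and Červinka, Outrata and Pištěk [3] unions of products of lines, half-lines and points. Adam, Červinka and Pištěk [1] introduced normally admissible stratifications and wrote the limiting normal cone as a union over strata of intersections over adjacent strata. All these formulas can be very long. The paper [1] leaves three questions:

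1. Can an exact formula be obtained in the form that calculus rules provide?
2. Can normal cones to the trajectory set of a discretized inclusion be described stage by stage? In [1, Remark 3] this is conjectured to be impossible for the Fréchet cone.
3. How far can one get by iterating the construction, as proposed for bilevel programs in [1, Remark 2 and Section 5]?

We approach these questions through computational complexity. Hardness of local optimality tests goes back to Murty and Kabadi [13]. For differences of convex piecewise affine functions, Tian and So [19] proved that testing Fréchet stationarity is coNP-hard and testing Clarke stationarity is NP-hard. Ye [22] obtained parameterized hardness of these two tests with respect to the dimension. These results concern the first level of the polynomial hierarchy. Higher levels are known to occur in multilevel linear programming [10, 18], where the nesting is part of the model. We are not aware of an earlier completeness result at these levels for limiting normals or subgradients.

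We show that limiting differentiation creates such nesting by itself. The table lists the classes for which the membership problem of order $k$ is complete. Order one is the limiting normal cone or subdifferential, and order two is its coderivative.

| Data | Order | Complete for | Theorem |
|---|---|---|---|
| list of polyhedra | every $k$ | $\Sigma_k^p$ | 1 |
| difference of two $\ell_1$-seminorms | every $k$ | $\Sigma_{k+1}^p$ | 1 |
| disjunctive system over a fixed set with a nonconvex tangent cone | 1 | $\Sigma_2^p$ | 2 |
| convex polyhedron | 2 and 3 | NP and $\Sigma_2^p$ | 4 |
| trajectories, scalar state | 1 | NP | 5 |
| trajectories, planar state, no control | 1 | $\Sigma_2^p$ | 6 |
| trajectories, planar state, scalar control | every $k$ | $\Sigma_{k+1}^p$ | 6 |
| terminal cost of a convex sweeping process | every $k$ | $\Sigma_{k+1}^p$ | 7 |

Thus, for implicitly described sets, the alternation of union and intersection in [1] cannot be removed unless the hierarchy collapses. We also prove the conjecture of [1, Remark 3] for linear adjoint systems of polynomial size, with no complexity assumption.

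Section 2 contains the mechanism common to all orders. Section 3 relates it to known formulas and stability criteria, and Section 4 treats time dependent problems.

A polyhedron is always closed and convex. We write $\mathrm T_Z$, $\hat{\mathrm N}_Z$ and $\mathrm N_Z$ for the tangent, Fréchet normal and limiting normal cones, $\hat\partial f$ and $\partial f$ for the corresponding subdifferentials [14], and $K^*$ for the negative polar cone. For a closed set $Z$ and a continuous piecewise affine function $f$ put

$$\mathcal G_1(Z)=\operatorname{gph}\mathrm N_Z,\qquad \mathcal G_1(f)=\operatorname{gph}\partial f,\qquad \mathcal G_{k+1}(\cdot)=\mathcal G_1(\mathcal G_k(\cdot)).$$

Up to a sign and the order of variables, $\mathcal G_2(f)$ is the graph of the second-order subdifferential.

Let $Z$ be a finite union of polyhedra. Then $v\in\hat{\mathrm N}_Z(x)$ exactly when $x$ is a local maximizer of $\langle v,\cdot\rangle$ on $Z$. Take a finite hyperplane arrangement containing all hyperplanes used to describe $Z$, and let $Z_s$ be its relatively open cells contained in $Z$. The Fréchet cone is constant on each $Z_s$, and by [1, Lemma 1 and Theorem 2]

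$$\mathcal G_1(Z)=\bigcup_s \operatorname{cl}Z_s\times\hat{\mathrm N}_Z(Z_s).\tag{1}$$

In particular, if $Z$ is a cone, then

$$v\in \mathrm N_Z(0)\iff \langle v,\cdot\rangle\text{ has a local maximizer on }Z.\tag{2}$$

All inputs are rational and coded in binary, and reductions are polynomial-time many-one. The class $\Sigma_k^p$ is defined by $k$ alternating blocks of polynomially bounded quantifiers, the first existential, followed by a polynomial-time predicate [17, 20]. Thus $\Sigma_1^p=\mathrm{NP}$. The complements form $\Pi_k^p$. In a membership problem both the set and the point are input, while $k$ is fixed.

## 2 Main result

We first show that one differentiation costs at most one quantifier. The argument is in the spirit of Sontag [16].

**Definition 1** A set has *height* $h$ if it is a finite union of polyhedra described by inequalities with integer coefficients of modulus at most $2^h$. The numbers of polyhedra and inequalities are unrestricted. A family of sets indexed by inputs has *level* $j\ge1$ if dimensions and heights are polynomially bounded in the input length and membership of rational points is in $\Sigma_j^p$.

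**Lemma 1** *Let a family of sets $Z$ have level $j$.*

(a) *The family $\mathcal G_1(Z)$ has level $j+1$.*

(b) *If membership in $\operatorname{gph}\hat{\mathrm N}_Z$ is decidable in polynomial time, then $\mathcal G_1(Z)$ has level $1$.*

(c) *If $j=1$ and $Z=\operatorname{epi}f$, with $f$ continuous and computable in polynomial time, then $\mathcal G_1(f)$ has level $2$.*

*Proof* Let $Z\subset\mathbb R^n$ have height $h$. Use (1) with the arrangement of all hyperplanes whose integer coefficients are bounded by $2^h$. The cone $\hat{\mathrm N}_Z(Z_s)$ is cut out by the generators of tangent cones to the pieces of $Z$. These have polynomial size by Lemma A1, so $\mathcal G_1(Z)$ has polynomial height.

For a rational point $x$ with common denominator $q$, let $U(x)$ be the closed cube with center $x$ and radius $(nq2^{h+1})^{-1}$. Every hyperplane of the arrangement that meets $U(x)$ contains $x$. Hence, for $x'\in U(x)\setminus\{x\}$, the segment $(x,x']$ lies in one cell. It follows that the cells meeting $U(x)$ are those whose closure contains $x$. It also follows that a linear function with a local maximum on $Z$ at $x$ attains there its maximum over $Z\cap U(x)$. By (1),

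$$(x,v)\in\mathcal G_1(Z)\iff \exists x'\in Z\cap U(x)\ \ \forall x''\in Z\cap U(x'):\ \langle v,x''-x'\rangle\le0 .\tag{3}$$

Only the cell of $x'$ matters. By Lemma A1, both $x'$ and a violating point $x''$ can therefore be taken rational and of polynomial size. The universal part of (3) is a $\Pi_j^p$ condition, which proves (a). Under the assumption of (b), the whole condition on $x'$ is tested in polynomial time.

Finally, $v\in\partial f(x)$ means $(x,f(x),v,-1)\in\mathcal G_1(\operatorname{epi}f)$. So membership in $\mathcal G_1(f)$ is in $\Sigma_2^p$. This set is a coordinate projection of a section of $\mathcal G_1(\operatorname{epi}f)$, so it has polynomial height by Lemma A1. □

For the lower bounds we represent Boolean predicates by unions of orthants. For $\sigma\in\{\pm1\}^l$ and $S\subset\{\pm1\}^l$ put

$$O_\sigma=\{x\in\mathbb R^l\mid \sigma_ix_i\ge0\text{ for all }i\},\qquad O_S=\bigcup_{\sigma\in S}O_\sigma .$$

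**Definition 2** A set $Z$ has *model* $S$ at $\bar z$ if, after a permutation of coordinates, $Z-\bar z$ coincides near the origin with $O_S\times\mathbb R^a\times\{0\}^b$ for some $a,b\ge0$.

A set $S\subset\{\pm1\}^{l+m}$ *extends* $R\subset\{\pm1\}^l$ if it contains $\{\pm1\}^l\times\{-\mathbf 1\}$ and

$$R=\{\sigma\mid (\sigma,\tau)\notin S\text{ for all }\tau\ne-\mathbf 1\}.$$

The empty model is allowed. If $Z$ has model $S$ at $\bar z$, then $\bar z\in Z$ if and only if $S\neq\emptyset$. The next lemma shows that differentiation applies a negated existential quantifier to a model.

**Lemma 2** *Let $Z$ have model $S$ at $\bar z$, and let $S$ extend $R$. Let $w$ have entry $1$ in the coordinates corresponding to $\tau$ and $0$ elsewhere. Then $\mathcal G_1(Z)$ has model $R$ at $(\bar z,w)$.*

*Proof* The factor $\mathbb R^a\times\{0\}^b$ contributes a coordinate subspace to $\mathcal G_1(Z)$. So assume $Z=O_S\subset\mathbb R^l\times\mathbb R^m$ and $\bar z=0$.

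Let $(\xi,\eta)\in\hat{\mathrm N}_Z(x,y)$ with all $\eta_j>0$. If $(\sigma,\tau)\in S$ and $(x,y)\in O_{(\sigma,\tau)}$, then each direction $(0,\tau_je_j)$ is feasible, which forces $\tau=-\mathbf 1$. Thus $(x,y)$ lies in the subset $\mathbb R^l\times\mathbb R_-^m$ of $Z$, and therefore $\xi=0$ and $y=0$. If $x\in O_\sigma$, then $(x,0)\in O_{(\sigma,\tau)}$ for every $\tau$, so $\sigma\in R$. Hence $x\in O_R$.

Conversely, let $\sigma\in R$ and $x\in\operatorname{int}O_\sigma$. Then $Z$ coincides with $\mathbb R^l\times\mathbb R^m_-$ near $(x,0)$. Taking closures inside the open set where all $\eta_j>0$, we see that $\mathcal G_1(Z)$ equals $O_R\times\{0\}\times\{0\}\times(0,\infty)^m$ there. □

*Example 1* The set $S=\{\pm1\}^2\setminus\{(1,1)\}$ extends $R=\{1\}$. Here $O_S$ is the plane without the open positive quadrant. Its normals near $(0,1)$ are vertical and occur exactly over $\mathbb R_+\times\{0\}$.

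For integer matrices $A,B$ and an integer vector $c$, define

$$S(A,B,c)=\{\sigma\in\{\pm1\}^l\mid A\sigma+B\tau\ne c\text{ for all }\tau\in\{\pm1\}^m\}.$$

**Lemma 3** *Let $k\ge0$ and $\mathcal L\in\Sigma_{k+1}^p$. For each input there are sets $S_0,\dots,S_{k+1}$, each extending its predecessor, such that the input belongs to $\mathcal L$ if and only if $S_0\ne\emptyset$. Their dimensions and the following descriptions are computable in polynomial time:*

(a) *a disjunctive normal form for $S_{k+1}$;*

(b) *if $k\ge1$, a representation $S_{k-1}=S(A,B,c)$, with either entries of modulus at most $2$ or a single row, as desired.*

*Proof* Let $k\ge1$. Call a predicate $\Pi_i$ if it consists of $i$ alternating blocks of Boolean quantifiers, the first universal, followed by a circuit. By the definition of $\Sigma_{k+1}^p$, there is a suitable set $S_0$ given by a $\Pi_k$ predicate.

For $i\ge1$, a $\Pi_i$ predicate has the form $\neg\exists\tau\,Q(\sigma,\tau)$ with $Q$ a $\Pi_{i-1}$ predicate. The set that it defines is extended by

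$$\{(\sigma,\tau,\varepsilon)\mid (\tau,\varepsilon)=-\mathbf 1\ \text{ or }\ (\varepsilon=1\text{ and }Q(\sigma,\tau))\}.\tag{4}$$

Moving the quantifiers of $Q$ to the front shows that (4) is $\Pi_{i-1}$. After $k-1$ such steps we reach $S_{k-1}$, for which $Q$ is a circuit. Lemma A2 gives (b), with $\tau$ enlarged by auxiliary variables.

Each equation of the system in Lemma A2 involves at most four variables, so we may take $Q$ in conjunctive normal form. Define $S_k$ by (4). It has a conjunctive normal form, with the clauses "$\varepsilon=1$ or $\tau_j=-1$" and "$\varepsilon=-1$ or $C$" for the clauses $C$ of $Q$. For $k=0$, NP-completeness of satisfiability provides such a set $S_0$ directly. In both cases

$$S_{k+1}=\{(\sigma,\varepsilon)\mid\varepsilon=-1\text{ or }\sigma\notin S_k\}$$

extends $S_k$ and has a disjunctive normal form of polynomial size. □

It remains to produce the model $S(A,B,c)$ from a Lipschitz function. Let $\alpha$ be the largest $\ell_1$-norm of a column of $(A\ B)$, let $M=2\alpha+1$, and put $\mu(a,t)=|t+a|+|t-a|-t$. For $x\in\mathbb R^l$ and $q=(y,z,t)\in\mathbb R^l\times\mathbb R^m\times\mathbb R$ define

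$$\begin{aligned}f(x,q)={}&M\sum_{i}\big(\mu(y_i,t)+|x_i|-|x_i+y_i|\big)+M\sum_j\big(\mu(z_j,t)-|z_j|\big)\\&+2\|Ay+Bz-tc\|_1-t .\end{aligned}\tag{5}$$

**Lemma 4** *Let $S=S(A,B,c)$ and $\|(\xi,\theta)\|_1<1$. Then $(\xi,\theta)\in\partial f(x,q)$ if and only if $x\in O_S$, $q=0$ and $\xi=0$. In particular, $\mathcal G_1(f)$ has model $S$ at the origin.*

*Proof* On the convex cone $Q_{\sigma\tau}=\{(x,q)\mid x\in O_\sigma,\ x+y\in O_\sigma,\ z\in O_\tau\}$, the function $f$ equals the sublinear function

$$h_{\sigma\tau}(q)=M\sum_i(\mu(y_i,t)-\sigma_iy_i)+M\sum_j(\mu(z_j,t)-\tau_jz_j)+2\|Ay+Bz-tc\|_1-t .$$

For $s=\pm1$ we have $\mu(a,t)-sa\ge|a-st|$, and the left side vanishes at $(a,t)=(s,1)$. Hence

$$h_{\sigma\tau}(\sigma,\tau,1)=-1\quad\text{if }A\sigma+B\tau=c.\tag{6}$$

Otherwise put $r=(y-t\sigma,z-t\tau)$. Integrality gives $\|Ay+Bz-tc\|_1\ge|t|-\alpha\|r\|_1$, so

$$h_{\sigma\tau}(q)\ge\|r\|_1+|t|\ge\|q\|_\infty\quad\text{if }A\sigma+B\tau\ne c.\tag{7}$$

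Let $(\xi,\theta)\in\hat\partial f(x,q)$ have $\ell_1$-norm less than $1$. If $x_i(x_i+y_i)<0$, the partial derivative of $f$ in $x_i$ is $\pm2M$, which is impossible. So $(x,q)$ belongs to some $Q_{\sigma\tau}$.

For any such pair $(\sigma,\tau)$, the direction $(0,\sigma,\tau,1)$ keeps us in $Q_{\sigma\tau}$. If $A\sigma+B\tau=c$, then (6) and sublinearity give $\langle\theta,(\sigma,\tau,1)\rangle\le-1$, a contradiction. Thus (7) applies. The segment from $(x,q)$ to $(x,0)$ lies in $Q_{\sigma\tau}$, so

$$\langle\theta,q\rangle\ge h_{\sigma\tau}(q)\ge\|q\|_\infty,$$

and hence $q=0$. Since $f(\cdot,0)=0$, also $\xi=0$. Now $(x,0)\in Q_{\sigma\tau}$ for every $\tau$, so the preceding argument gives $\sigma\in S$.

Conversely, let $\sigma\in S$ and $x\in\operatorname{int}O_\sigma$. The cones $Q_{\sigma\tau}$ cover a neighborhood of $(x,0)$, on which $f\ge\|q\|_\infty$ by (7). So $(0,\theta)\in\hat\partial f(x,0)$ whenever $\|\theta\|_1<1$. Taking the closure of $\operatorname{gph}\hat\partial f$ finishes the proof. □

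**Theorem 1** *Fix $k\ge1$.*

(a) *For $\Gamma$ given as a list of polyhedra, each described by inequalities, membership in $\mathcal G_k(\Gamma)$ is $\Sigma_k^p$-complete. Hardness holds when each polyhedron is a product of the sets $\mathbb R,\mathbb R_+,\mathbb R_-$.*

(b) *For $f(x)=\|Gx\|_1-\|Hx\|_1$, membership in $\mathcal G_k(f)$ is $\Sigma_{k+1}^p$-complete. Hardness holds for integer data of polynomially bounded magnitude.*

*Proof* In (a), a Fréchet normal is recognized by one linear program for each polyhedron containing the point. In (b), the epigraph has level $1$. Both upper bounds follow by induction from Lemma 1.

For hardness in (a), apply Lemma 3 to a language in $\Sigma_k^p$ and put $\Gamma=O_{S_k}$. Each term of the disjunctive normal form gives a product of the stated kind. Applying Lemma 2 $k$ times, we obtain an explicit $0/1$ point at which $\mathcal G_k(\Gamma)$ has model $S_0$. It belongs to $\mathcal G_k(\Gamma)$ exactly when $S_0\neq\emptyset$.

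For (b), apply Lemma 3 to a language in $\Sigma_{k+1}^p$ and form (5) from the representation of $S_{k-1}$ with small entries. Lemma 4 and $k-1$ applications of Lemma 2 give an explicit point at which $\mathcal G_k(f)$ has model $S_0$. The function (5) has the required form up to a linear term. Dropping this term only translates $\mathcal G_k(f)$. □

A multiplier formula describes a set as $\{v\mid\exists\lambda:\Phi(v,\lambda)\}$, where $\Phi$ is a Boolean combination of linear inequalities. This covers sign conditions, complementarity and M-stationarity systems.

**Corollary 1** *Consider a class of inputs for which membership in $\mathrm N_\Gamma(\bar x)$ or $\partial f(\bar x)$ is $\Sigma_2^p$-hard, such as that of Theorem 1(b). Unless the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$, membership cannot be decided in polynomial time with an oracle for mixed-integer linear programming. In particular, no multiplier formula for the set or for its complement can be constructed in polynomial time.*

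*Proof* Mixed-integer feasibility is in NP, and so is satisfiability of $\Phi$ by Lemma A1. Each of the stated possibilities would give $\Sigma_2^p\subset\mathrm P^{\mathrm{NP}}$. □

*Remark 1* Lemma 4 also gives a gap. For the functions (5), it is $\Sigma_2^p$-hard to distinguish $0\in\partial f(0)$ from the case in which every limiting subgradient at every point has $\ell_1$-norm at least $1$. By comparison, Fréchet stationarity of these functions is in coNP. Clarke stationarity is in NP, since one can guess the gradients appearing in Carathéodory's theorem.

## 3 Relation to known results

Theorem 1(a) concerns the setting of [9] and [1, Section 2], and its hard instances belong to the class considered in [3]. We now turn to constraint systems and to the results of Dontchev and Rockafellar.

### 3.1 Disjunctive systems and the Aubin property

Fix a finite union $D$ of rational polyhedra and consider

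$$\Gamma=\{\zeta\mid F_i\zeta+g_i\in D,\ i=1,\dots,r\},\tag{8}$$

where $r$, $F_i$ and $g_i$ are input. Complementarity, vanishing and switching constraints are special cases.

**Theorem 2** *If all tangent cones of $D$ are convex, membership in $\mathcal G_1(\Gamma)$ for the systems (8) is decidable in polynomial time. Otherwise it is $\Sigma_2^p$-complete.*

*Proof* In the first case $\mathrm T_\Gamma(\zeta)=\bigcap_iF_i^{-1}\mathrm T_D(F_i\zeta+g_i)$ is an explicit polyhedral cone, and linear programming applies. The upper bound in the second case follows from Lemma 1.

Let $T$ be a nonconvex tangent cone of $D$, taken at a rational point. Near the origin, (8) can express any finite intersection of linear preimages of $T$. There is a segment with rational endpoints in $T$ whose relative interior misses $T$. Its endpoints are linearly independent. Hence some linear preimage $T'\subset\mathbb R^2$ of $T$ contains both unit vectors and misses the open positive quadrant.

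If $T'=-T'$, its intersection with its reflection in a coordinate axis is the union of the two axes. Otherwise there is a rational $w\in T'$ with $-w\notin T'$. Then $sw\in T'$ expresses $s\ge0$, so we can intersect $T'$ with $\mathbb R^2_+$. In both cases we can express

$$E=(I\times\{0\})\cup(\{0\}\times I),\qquad\text{with } I=\mathbb R\text{ or }I=\mathbb R_+ .$$

We can also express equations, since $(a,a)\in E$ means $a=0$.

Given $S=S(A,B,c)$ with $m\ge1$, impose on $\zeta=(p^+,p^-,y,z,t)$ the conditions

$$\begin{gathered}(p_i^+,p_i^-),\quad(p_i^+,t-y_i),\quad(p_i^-,t+y_i),\quad(t+y_i,t-y_i)\ \in E,\\ (t+z_j,t-z_j)\in E,\qquad Ay+Bz=tc.\end{gathered}\tag{9}$$

Let $P_\sigma$ consist of all $p$ with $p_i^{\sigma_i}\in I$ and $p_i^{-\sigma_i}=0$ for every $i$. The solution set of (9) is

$$\Gamma=\bigcup_\sigma\big(P_\sigma\times\{0\}\big)\ \cup\bigcup_{A\sigma+B\tau=c}P_\sigma\times I\,(\sigma,\tau,1).$$

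If $S=\emptyset$, every point lies in a set of the second union, in which $t$ can be increased. If $\sigma\in S$, choose $p\in P_\sigma$ with all $p_i^{\sigma_i}=1$. Then $t$ vanishes on $\Gamma$ near $(p,0)$. Therefore

$$t\text{ has a local maximizer on }\Gamma\iff S\ne\emptyset.\tag{10}$$

Now use (2) and Lemma 3 with $k=1$. □

Next consider the solution map of a parameterized linear complementarity problem,

$$\Psi(s)=\{\zeta\mid 0\le\zeta\perp M\zeta+Qs\ge0\}.$$

If $Q$ is the identity, the Aubin property is equivalent to strong regularity and is characterized by the critical face condition [5]. At the origin this says that $M$ is a P-matrix, a coNP-complete property [4]. For restricted parameterizations, sufficient conditions in terms of the data are given in [8]. An exact criterion turns out to lie one level higher.

**Theorem 3** *Deciding whether $\Psi$ has the Aubin property around $(0,0)$ is $\Pi_2^p$-complete. Hardness holds for a scalar parameter $s$.*

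*Proof* By the Mordukhovich criterion [14, Theorem 9.40], the property fails exactly when $(v,0)\in\mathrm N_{\operatorname{gph}\Psi}(0,0)$ for some $v\ne0$. By Lemmas 1 and A1, such a $v$ can be chosen of polynomial size, and failure is in $\Sigma_2^p$.

For hardness, take (9) with $I=\mathbb R_+$ and add the inequality $s\le t$. Use the nonnegative quantities $p_i^\pm$, $t\pm y_i$, $t\pm z_j$ and $t$ as a new vector of variables $\zeta$. The system then reads $\zeta\ge0$, $L\zeta+sb\ge0$, $\langle\zeta,P\zeta\rangle=0$, with a $0/1$ matrix $P$. It is represented by

$$0\le\zeta\perp P\zeta\ge0,\qquad 0\le\lambda\perp L\zeta+sb\ge0,\qquad 0\le\nu\perp-\nu-\textstyle\sum_i\lambda_i\ge0,$$

because the last condition forces $\lambda=0$ and $\nu=0$.

On the graph of this solution map, $-s$ has no local maximizer. The function $s$ has one exactly when $t$ has one on $\Gamma$. By (2) and (10), the Aubin property holds if and only if $S=\emptyset$. □

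As in Corollary 1, this excludes any exact criterion of the form "an adjoint system has only the trivial solution", with a disjunctive linear system constructed in polynomial time, unless the hierarchy collapses.

### 3.2 Iterated normal cones of a convex polyhedron

For a polyhedron $C$, the Fréchet normal cone to $\operatorname{gph}\mathrm N_C$ at $(x,y)$ is $\mathcal K^*\times\mathcal K$, where $\mathcal K=\mathrm T_C(x)\cap y^\perp$; see [5] and [1, Proposition 1]. For a polyhedral cone $K$, taking closures gives

$$\mathcal G_2(K)=\bigcup_{F_2\subset F_1}F_2\times(K^*\cap F_1^\perp)\times(F_1-F_2)^*\times(F_1-F_2),\tag{11}$$

where $F_1,F_2$ range over the faces of $K$. The next graph, $\mathcal G_3(C)$, is the object behind the stability analysis of bilevel programs suggested in [1]. For an orthant it splits into identical factors of fixed size. For general polyhedra we have the following result.

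**Theorem 4** *For a polyhedron $C$ given by inequalities, membership in $\mathcal G_2(C)$ is NP-complete and membership in $\mathcal G_3(C)$ is $\Sigma_2^p$-complete.*

*Proof* Points of $\mathcal G_1(C)$ and Fréchet normals to it are recognized by linear programming. Lemma 1 gives both upper bounds.

Write (9), with $I=\mathbb R_+$, as $0\le a_i(\zeta)\perp b_i(\zeta)\ge0$ for $i=1,\dots,r$, and let $\Gamma$ be its solution set. The linear forms $a_i,b_i$ have no common zero except the origin. Consider the pointed cones

$$K=\{(\zeta,h)\mid |h_i|\le \min(a_i(\zeta),b_i(\zeta))\text{ for all }i\},\qquad K'=\{(\zeta,h,s)\mid(\zeta,h)\in K,\ |s|\le t\}.$$

The form $\ell=\sum_i(a_i+b_i)$ is positive on $K\setminus\{0\}$. By Lemma A1, we can compute an integer $\Omega$ of polynomial size that exceeds $\ell$, $t$ and all $|h_i|$ on the primitive integer generators of the extreme rays of both cones. Put $\varphi=\sum_{i=1}^r\Omega^ih_i$. On each generator, either $h=0$ or $|\varphi|\ge\Omega$.

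We use two observations, valid for both cones.

- If $\zeta\in\Gamma$, then $h$ vanishes on the smallest face containing $(\zeta,0)$. Indeed, for each $i$ one of $a_i,b_i$ vanishes on that face.
- If $\varphi\le0$ on a face, then every point of that face with $\varphi=0$ has $h=0$ and $\zeta\in\Gamma$. Indeed, the point is a combination of generators with $h=0$. If $a_i$ and $b_i$ were both positive there, $h_i$ could be varied in both directions within the face, making $\varphi$ positive.

*Order two.* Take $l=0$, one row $B$, and $c=0$. Deciding whether $\Gamma\ne\{0\}$ is the NP-complete partition problem [7]. We claim that this holds exactly when $(0,0,\varphi,e_s)\in\mathcal G_2(K')$, where $e_s$ is the unit vector of the variable $s$.

If the point belongs to (11), then $\varphi$ vanishes on $F_2$. Also $F_2\neq\{0\}$, since $e_s\notin K'$. The second observation gives $\Gamma\neq\{0\}$. Conversely, a nonzero $\zeta\in\Gamma$ has $t>0$. The smallest face $F$ containing $(\zeta,0,0)$ then satisfies $e_s\in F-F$ and $\varphi\in F^\perp$, so we may take $F_1=F_2=F$.

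*Order three.* Return to general $A,B,c$, and put $\bar u=\varphi-\ell$ and $\omega=\varphi+t$. On a generator of $K$, the form $\bar u$ is positive if $\varphi>0$ and negative otherwise. Call a face *low* if $\varphi\le0$ on it, and let $X$ be the union of the low faces. By (11), near $(0,0,\bar u,0)$ the set $\mathcal G_2(K)$ coincides with

$$Y=\bigcup_{F\text{ low}}\{0\}\times(K^*\cap F^\perp)\times\mathbb R^n\times F ,$$

where $\mathbb R^n$ is the ambient space of $K$.

Compute $\eta$ in the relative interior of $K$ by linear programming. For $y\in K^*$ we have $\langle\eta,y\rangle\le0$, with equality exactly when $y\in K^\perp$. At a local maximizer $(0,y,u,w)$ of $(0,\eta,0,\omega)$ on $Y$, scaling $y$ shows that equality holds. Hence these local maximizers are the points where $y\in K^\perp$ and $w$ locally maximizes $\omega$ on $X$. By (2) and (10), it suffices to show that $\omega$ has a local maximizer on $X$ exactly when $t$ has one on $\Gamma$.

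The two observations give $X\cap\varphi^\perp=\Gamma\times\{0\}$. Moreover, $\omega<0$ on generators with $\varphi<0$. If $w$ locally maximizes $\omega$ on $X$, then $\omega$ vanishes on the smallest face containing $w$. So $w\in\Gamma\times\{0\}$, and on this set $\omega=t$.

Conversely, let $\zeta$ locally maximize $t$ on $\Gamma$, so that $t=0$ at $\zeta$. Let $g$ be a generator of a low face containing $(\zeta,0)$. If $\varphi(g)<0$, then $\omega(g)<0$. If $\varphi(g)=0$, then $(\zeta,0)+\varepsilon g\in\Gamma\times\{0\}$ for all $\varepsilon>0$, so $\omega(g)\le0$. Thus $\omega\le0$ on every low face containing $(\zeta,0)$, and this point is a local maximizer. □

## 4 Application to time dependent problems

Fix dimensions $d\ge1$ and $e\ge0$. Given an initial state $x_0\in\mathbb R^d$ and explicit finite unions of polyhedra $\Lambda^n\subset\mathbb R^d\times\mathbb R^d\times\mathbb R^e$, consider

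$$\Gamma=\{(x_n,u_n)_{n=1}^N\mid(x_{n-1},x_n,u_n)\in\Lambda^n,\ n=1,\dots,N\}.\tag{12}$$

This is the setting of [1, Section 4], with the variables divided into a state $x_n$, which enters the next stage, and a control $u_n$, which does not. The delamination set in [1] has $d=e=1$. The counterexample in [1, Remark 3] has $d=2$ and $e=0$.

### 4.1 Scalar state

For $d=1$ an exact stagewise formula exists, with one adjoint variable for each sign of the state variation. Its proof adapts the flow decomposition used in polyhedral descriptions of dynamic programs [11]. Write $a^\pm=\max(\pm a,0)$.

**Theorem 5** *Let $d=1$, let $\bar z=(\bar x_n,\bar u_n)_n\in\Gamma$ with $\bar x_0=x_0$, and let $T_n=\mathrm T_{\Lambda^n}(\bar x_{n-1},\bar x_n,\bar u_n)$. Then $(v_n,w_n)_n\in\hat{\mathrm N}_\Gamma(\bar z)$ if and only if there are numbers $p_n,q_n$, $0\le n\le N$, with $p_N=q_N=0$ such that*

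$$v_nb+\langle w_n,c\rangle+p_nb^++q_nb^-\le p_{n-1}a^++q_{n-1}a^-\tag{13}$$

*for all $n=1,\dots,N$ and $(a,b,c)\in T_n$. The cone $\mathrm N_\Gamma(\bar z)$ is the union, over $z\in\mathrm T_\Gamma(\bar z)$, of the cones obtained by replacing each $T_n$ with its tangent cone at the $n$th triple of $z$.*

*Membership in the Fréchet cone is decidable in polynomial time. Membership in the limiting cone is NP-complete.*

*Proof* The cone $\mathrm T_\Gamma(\bar z)$ is given by (12) with $T_n$ in place of $\Lambda^n$ and initial state $0$. Summing (13) along its elements proves sufficiency.

For necessity, lift $(a,b,c)$ to $((a^+,a^-),(b^+,b^-),c)$. The convex cone $\tilde T_n$ generated by the lift of $T_n$ is polyhedral. Consider the system

$$(\alpha_n,\beta_n,c_n)\in\tilde T_n,\qquad\alpha_1=0,\qquad\alpha_{n+1}=\beta_n .\tag{14}$$

We show by induction on the number of stages that each solution is a finite sum of lifts of tangent trajectories. For one stage this follows from $\alpha_1=0$.

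Suppose that the first $n$ stages decompose into trajectories $\gamma_i$ with final states $b_i$. Decompose stage $n+1$ into elements $\delta_j\in T_{n+1}$ with initial states $a_j$. By (14), $\sum_ib_i^\pm=\sum_ja_j^\pm=:m^\pm$. Whenever $b_i$ and $a_j$ have the same nonzero sign $\pm$, join $(|a_j|/m^\pm)\gamma_i$ to $(|b_i|/m^\pm)\delta_j$. The states match. Complete by zeros those $\gamma_i$ with $b_i=0$ and those $\delta_j$ with $a_j=0$. Every $\gamma_i$ and every $\delta_j$ is used with total weight one, which proves the induction step.

For a Fréchet normal, the function $\sum_n\big(v_n\langle(1,-1),\beta_n\rangle+\langle w_n,c_n\rangle\big)$ is therefore nonpositive on (14). Linear programming duality gives multipliers $(p_n,q_n)$ of the equations such that the Lagrangian is nonpositive on $\prod_n\tilde T_n$. Restricting it to one factor gives (13). The formula for the limiting cone follows from (2).

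It suffices to impose (13) on the generators of the pieces of $T_n$, split by the signs of $a$ and $b$. Since $e$ is fixed, this gives a linear program of polynomial size. By Lemma 1(b), limiting normals are recognized in NP. For hardness, leave $x_1$ free and require $x_n=\pm x_{n-1}$ for $n\ge2$, with all controls zero. The states form the union of the lines $\mathbb R\sigma$, $\sigma\in\{\pm1\}^N$. A vector $v$ is a limiting normal at $0$ exactly when $\langle v,\sigma\rangle=0$ for some $\sigma$, which is the partition problem. □

### 4.2 Planar state

In the next theorem the dynamics is fixed and independent of time. The input consists only of the horizon and the point to be tested.

**Theorem 6** *For $d=2$ and each $e\in\{0,1\}$ there is a fixed finite union $\Lambda$ of rational polytopes such that the sets (12), with $x_0=0$ and all $\Lambda^n=\Lambda$, have the following properties.*

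(a) *For $e=1$ and every fixed $k\ge1$, membership in $\mathcal G_k(\Gamma)$ is $\Sigma_{k+1}^p$-complete.*

(b) *For $e=0$, membership in $\hat{\mathrm N}_\Gamma(\bar x)$ is coNP-complete. Moreover, for some $\varepsilon>0$ and infinitely many $N$ there is $\bar x\in\Gamma$ such that $\hat{\mathrm N}_\Gamma(\bar x)$ is not a linear image of any polyhedron with fewer than $2^{N^\varepsilon}$ facets.*

(c) *For $e=0$, membership in $\mathrm N_\Gamma(\bar x)$ is $\Sigma_2^p$-complete.*

*Proof* The upper bounds follow from Lemma 1 and its proof.

*Construction.* We use the following *instructions*. Each is a finite union of polyhedral cones relating an old state $(t,a)$, a new state $(t',a')$ and, if $e=1$, a control $u$.

| Instruction | Condition |
|---|---|
| START | $t'\ge0,\ a'=0$ |
| FLIP | $t'=\pm t,\ a'=a$ |
| READ (only for $e=1$) | $t'=\pm t,\ a'=a,\ t'u\ge0$ |
| TEST | $t'=t,\ a'=a=0$ |
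| four linear instructions | $t'=t$ and, respectively, $a'=a+t,\ a-t,\ 2a,\ a/2$ |
| FREE | none |
| SIGN | $(t',a')=\pm(t,a)$ |
| ENTER | $a'=a,\ -t'\le a\le t'$ |
| EXIT | $a'=a,\ a=\pm t$ |

All instructions except READ require $u=0$. Number them $R_1,\dots,R_J$, put $o_j=(3j,0)$, and define

$$\Lambda=\bigcup_{i=0}^J\bigcup_{j=1}^J\Big((o_i,o_j,0)+\big(R_j\cap[-1,1]^{4+e}\big)\Big).$$

A *program* $j_1,\dots,j_N$ determines the trajectory $\bar x_n=o_{j_n}$, $\bar u_n=0$. Near it, $\Gamma$ is a translate of the cone $\Gamma_0$ of all runs of the program from the state $0$. We may therefore work with $\Gamma_0$ at the origin.

For a dyadic rational $w$, polynomially many linear instructions perform $a\leftarrow a+wt$. For each binary digit $2^i$ of $w$, one scales $a$ by $2^{-i}$, adds or subtracts $t$, and scales back.

For an affine function $g(\tau)=w_0+\sum_jw_j\tau_j$ with dyadic coefficients, let SUM$(g)$ perform this operation for $w_0$ and then, for each $j$, a FLIP followed by the operation for $w_j$. Its runs from $(t,a)$ are indexed by sign vectors $\tau$. The first coordinate after the $j$th FLIP is $\tau_jt$, and the final second coordinate is $a+g(\tau)t$. For fixed $\tau$, all states depend linearly on $(t,a)$.

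*(a)* Take $S=S(A,B,c)$ with a single row. Use the program START, SUM$(A\sigma+B\tau-c)$, TEST, with READ in place of the FLIP instructions belonging to $\sigma$. Omit the controls that are forced to be zero, and list the others first. Then

$$\Gamma_0=(\mathbb R^l\times\{0\})\ \cup\bigcup_{A\sigma+B\tau=c}O_\sigma\times\mathbb R_+X_{\sigma\tau},$$

where each state sequence $X_{\sigma\tau}$ has first entry $1$.

For $\theta$ near the first unit vector $e_1$, all products $\langle\theta,X_{\sigma\tau}\rangle$ are positive. So $(\xi,\theta)$ is a Fréchet normal exactly when $\xi=0$ and the base point is $(u,0)$ with $u\notin\bigcup_{\sigma\notin S}O_\sigma$. The closure of this set of controls is $O_S$. Hence $\mathcal G_1(\Gamma_0)$ has model $S$ at $(0,(0,e_1))$. Lemmas 2 and 3 now give (a), as in the proof of Theorem 1(b).

*(b)* The runs of START, SUM$(g)$, TEST consist of the origin and one ray for each sign vector with $g(\tau)=0$. So $e_1\in\hat{\mathrm N}_{\Gamma_0}(0)$ exactly when there is no such vector. This is coNP-hard.

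Let $P_l$ be the cut polytope, the convex hull of the vectors $(\sigma_i\sigma_j)_{i<j}$ with $\sigma\in\{\pm1\}^l$. It contains $0$ in its interior. By Lemma A2, choose $g$ of size polynomial in $l$ so that the first $\binom l2$ coordinates of its zeros range over the vertices of $P_l$. Consider vectors with first entry $-1$, entry $\gamma_j$ at the first coordinate after the $j$th FLIP for $j\le\binom l2$, and zeros elsewhere. Such a vector is a Fréchet normal at $0$ exactly when $\gamma$ belongs to the polar polytope of $P_l$.

Every polyhedron projecting onto $P_l$ has exponentially many facets in $l$ [6]. The same holds for the polar polytope, because the least number of facets is the nonnegative rank of the slack matrix [21], and polarity transposes that matrix. Taking an affine section adds no facets, and $N$ is polynomial in $l$. This proves (b).

*(c)* Without controls, the existential choice has to be transmitted differently. We make it twice, at the beginning and at the end of the trajectory, and let the middle part compare the two copies. Individual choices are excluded by lifting them to a parabola, a standard device that also appears in [22].

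Identify $S=S(A,B,c)$ with a subset of $V=\{0,\dots,2^l-1\}$, and put $W=4^l$. Let $\mathcal T$ consist of the integer triples

$$(W,-1,0),\qquad(-W,1,1-W),\qquad(W+2j,-1,1-j^2)\quad\text{for }j\in V\setminus S .$$

For $p,p'\in V$ we have

$$\alpha p+\beta(Wp'+p'^2)+\gamma\le0\ \text{ for all }(\alpha,\beta,\gamma)\in\mathcal T\iff p=p'\in S.\tag{15}$$

Indeed, the first two triples say $0\le W(p'-p)+p'^2<W$, that is, $p=p'$. The others then say $(p-j)^2\ge1$ for all $j\notin S$.

The set $\mathcal T$ is the set of accepted outputs of a circuit of polynomial size, which takes as part of its input a witness for $j\notin S$. Lemma A2 thus provides affine functions of sign vectors $\rho,\rho',\tau$ such that

$$\begin{aligned}\{\varphi_1(\rho)\mid E_1(\rho)=0\}&=V,\\ \{\varphi_2(\rho')\mid E_2(\rho')=0\}&=\{Wp+p^2\mid p\in V\},\\ \{(\alpha(\tau),\beta(\tau),\gamma(\tau))\mid E_3(\tau)=0\}&=\mathcal T .\end{aligned}$$

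Here the $E_i$ have integer coefficients, the other functions have dyadic coefficients, and $\beta(\tau)=\tau_1$. Choose a power of two $R$ with $|\alpha(\tau)|\le R/2$ for all sign vectors $\tau$, and put $g=4E_3+\beta-\alpha/R$. The program is

$$\text{FREE},\ \text{SIGN},\dots,\text{SIGN},\ \text{ENTER},\ \text{SUM}(g),\ \text{EXIT},\ \text{SIGN},\dots,\text{SIGN},$$

with one SIGN for each coordinate of $\rho$ in the first part and of $\rho'$ in the last part.

The first part produces states $\rho_i(s,a)$ followed by $(s,a)$, with $\rho$ and $s$ arbitrary. ENTER gives $(t,a)$ with $t\ge|a|$. If $t=0$, the middle part is zero. If $t>0$, EXIT requires $a/t+g(\tau)=\delta$ for some $\delta=\pm1$, that is,

$$a/t-\alpha(\tau)/R=\delta-\tau_1-4E_3(\tau).$$

The left side has modulus at most $3/2$ and the right side is an even integer, so both vanish. This is equivalent to $E_3(\tau)=0$, $\delta=\beta(\tau)$ and $a=t\alpha(\tau)/R$. The last part consists of the state $(s',t\beta(\tau))$ and its multiples by the $\rho'_i$, with $\rho'$ and $s'$ arbitrary.

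Thus $\Gamma_0$ is the union of cones $\Pi_{\rho\rho'\tau}$ with $E_3(\tau)=0$. Each is parameterized linearly by $(s,s',t)\in\mathbb R^2\times\mathbb R_+$, and its part with $t=0$ does not depend on $\tau$.

Define $v$ by placing the coefficients of $(E_1,R\varphi_1)$ on the states of the first part and those of $(E_2,\varphi_2)$ on the states of the last part. Place the coefficients of $\gamma-\frac12$ on the coordinates $t,\tau_jt$ of the middle part. On $\Pi_{\rho\rho'\tau}$, the function $\langle v,\cdot\rangle$ equals

$$E_1(\rho)s+E_2(\rho')s'+\kappa t,\qquad\kappa=\alpha(\tau)\varphi_1(\rho)+\beta(\tau)\varphi_2(\rho')+\gamma(\tau)-\tfrac12 .$$

Suppose that it has a local maximizer on $\Gamma_0$, lying in $\Pi_{\rho\rho'\tau}$. Then $E_1(\rho)=E_2(\rho')=0$. Hence $\kappa\in\frac12+\mathbb Z$ is nonzero, and so $t=0$. The point then belongs to the cones with the same $\rho,\rho'$ and every admissible $\tau$. Thus $\kappa<0$ for all these $\tau$, and (15) gives $S\ne\emptyset$.

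Conversely, for $p\in S$ choose zeros $\rho,\rho'$ of $E_1,E_2$ with $\varphi_1(\rho)=p$ and $\varphi_2(\rho')=Wp+p^2$. The point with $s=s'=1$ and $t=0$ belongs only to cones with these $\rho,\rho'$. On each of them $\langle v,\cdot\rangle=\kappa t\le0$ by (15). By (2), $v\in\mathrm N_{\Gamma_0}(0)$ if and only if $S\neq\emptyset$. Lemma 3 completes the proof. □

Part (b) proves the conjecture of [1, Remark 3] in the following sense. Every system of linear equations and polynomially many linear inequalities, in the normal vector and any number of adjoint variables, fails to describe these Fréchet cones for large $N$. This holds however its coefficients are chosen.

### 4.3 A convex sweeping process

Convexity and unique solvability do not remove the difficulty. Let $P_C$ be the Euclidean projection onto the polytope

$$C=\{x\in\mathbb R^7\mid |x_i|\le2,\ |x_i\pm x_j|\le3\text{ for all }i\ne j\}.$$

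Given $g_n\in\mathbb Q^7$ and $b_n\in\{0,e_1\}$, consider

$$x_0=0,\qquad x_n=P_C(x_{n-1}+g_n+u_nb_n),\quad n=1,\dots,N,\tag{16}$$

with scalar controls $u_n$. After the accumulated inputs are subtracted from $x_n$, this is Moreau's catching-up scheme [12] for a translated polytope. Let $F(u)$ be the last coordinate of $x_N$.

**Theorem 7** *For every fixed $k\ge1$, membership in $\mathcal G_k(F)$ is $\Sigma_{k+1}^p$-complete.*

*Proof* The map $P_C$ is a fixed rational piecewise affine map, so $F$ is computable in polynomial time. Its epigraph is a coordinate projection of a set of polynomial height. Lemmas A1 and 1 give the upper bound.

Each inequality describing $C$ is the only active one at some point $\pm2e_i$ or $\frac32(\pm e_i\pm e_j)$. Let $\bar x_n$ be such a point, with outer normal $\nu$, and choose $g_n$ so that $\bar x_{n-1}+g_n=\bar x_n+\lambda\nu$. A small deviation $r$ from the reference state is then projected onto $\nu^\perp$ if $\lambda=1$, and onto $\{\langle\nu,\cdot\rangle\le0\}$ if $\lambda=0$. We may also take $\bar x_n=0$, $g_n=-\bar x_{n-1}$ and $b_n=e_1$. So each step can perform any one of the operations

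$$r_i\leftarrow0,\qquad r_i\leftarrow r_i^+,\qquad (r_i,r_j)\leftarrow\tfrac12(r_i\pm r_j,\ r_j\pm r_i),\qquad r_1\leftarrow r_1+u_n .$$

Keep the second coordinate as a spare, normally zero, and regard the other six as registers. Averaging a register with the spare and then erasing the spare halves the register. Halving all other registers doubles a given one, up to a common factor $\frac12$.

To perform $r_j\leftarrow r_j\pm r_i$, halve $r_j$, average $r_i$ with the spare, take the signed average of $r_j$ with the spare, and erase the spare. Then halve $r_i$ once and the remaining four registers twice. This gives the desired result up to a common factor $\frac14$. Up to a common positive factor, we can therefore also add any integer multiple of one register to another, in a number of steps polynomial in its binary length.

Six registers suffice to evaluate (5) when the system has a single row, reading each variable once. They hold the current input, a copy of $y_i$, the value $t$, the running sum $Ay+Bz-tc$, a scratch value, and the running value of $f$. Read $t$, then the pairs $y_i,x_i$, then the $z_j$. Each term $|w|=w^++(-w)^+$ is added in two passes through the scratch register.

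All operations are positively homogeneous, and the common factor at the time of reading only rescales the variable read. Hence, near $u=0$,

$$F(u)=F(0)+\lambda_0 f(\Delta u'),$$

where $\lambda_0>0$, $\Delta$ is a positive diagonal matrix, and $u'$ lists the controls with $b_n\ne0$ in a suitable order. Positive diagonal scalings and unused variables preserve models. By Lemma 4, $\mathcal G_1(F)$ has model $S(A,B,c)$ at the origin. Lemmas 2 and 3 finish the proof. □

## 5 Conclusion

For lists of polyhedra, differences of $\ell_1$-seminorms and the controlled systems of Theorems 6(a) and 7, each further order of limiting differentiation raises the complexity by exactly one level of the polynomial hierarchy. For trajectory sets, the boundary for exact adjoint descriptions lies between scalar and planar states.

The reductions in Theorems 4–7 use quantities of exponentially different magnitudes. They concern exact computation in discrete time and do not exclude useful approximations. We have also not determined the exact level for convex polyhedra at orders $k\ge4$, or for general systems (8) at orders $k\ge2$.

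## Appendix A: Auxiliary lemmas

Both lemmas are standard.

**Lemma A1** *Consider finitely many inequalities in $\mathbb R^n$ with integer coefficients of modulus at most $2^h$. The following bounds are polynomial in $n$ and $h$, independently of the number of inequalities.*

(a) *The polyhedron they define is generated by points and directions of polynomial size, and its coordinate projections have polynomial height.*

(b) *If some inequalities are made strict and the system remains solvable, it has a rational solution of polynomial size.*

*Proof* By [15, Theorem 10.2], the sizes needed for individual inequalities and for individual generators of a rational polyhedron bound each other polynomially in terms of $n$. Projecting the generators gives (a). For (b), require a common slack $\varepsilon\in[0,1]$ in the strict inequalities. Some generating point of the resulting polyhedron has $\varepsilon>0$. □

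**Lemma A2** *Represent true by $1$ and false by $-1$. From a Boolean circuit one can compute in polynomial time a linear system whose solutions in sign vectors, after deleting auxiliary variables, are the values of the inputs and gates in accepting computations. Each equation has at most four variables and integer coefficients of modulus at most $2$.*

*The system can be replaced by a single integer equation of polynomial size. Every integer that the circuit computes in binary is an affine function of the variables with dyadic coefficients.*

*Proof* Use NAND gates. For signs $a,b,c$, the equation $a+b+2c-s=1$ has a solution $s\in\{\pm1\}$ exactly when $c$ is the NAND of $a$ and $b$. Add an equation setting the accepting gate to $1$. All residuals $r_i$ are integers of modulus at most $6$, so $\sum_i7^ir_i=0$ holds only if they all vanish. The last assertion follows by writing each digit of the two's complement representation as $(1+c)/2$. □
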